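# Order-Optimal Delivery Gain for Every Demand under Gómez-Vilardebó Prefetching in Shared Cache Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $N$ files broadcasts to $M$ groups of users. Each group requests an arbitrary set of files and shares a cache of size $C=N/(M\alpha)$, filled by the coded prefetching of Gómez-Vilardebó. We give a delivery scheme whose rate is never higher than that of Xu, Gong and Wang. For every demand, its gain over sending each requested file once is at least one sixth of the gain of any delivery scheme, linear or not, for this prefetching. The earlier scheme can lose an unbounded factor. When $K$ distinct files are requested, at most $L$ per group, and $M\ge K/\gcd(K,L)$, we determine the optimal worst rate for this prefetching to within $C/6$. The result is exact when $K<2L+\alpha$, and when $\alpha=1$ and $L$ divides $K$. Finally, with unrestricted prefetching, at most $L$ requests per group and $M\ge N/\gcd(N,L)$, the optimal worst rate is $N-NC/L$ for $0\le C\le L/M$.

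## I. Introduction

In coded caching [1], caches are filled before the requests are known, and one broadcast then serves all users. When the caches are small, it helps to store combinations of different files. Consider first one request per cache and $M\ge N$. Chen, Fan and Letaief [2] found the optimal rate for $C\le 1/M$. Tian and Chen [3] and Gómez-Vilardebó [4] gave coded prefetching schemes for larger caches, the latter at the sizes $C=N/(M\alpha)$, $\alpha=1,\dots,N$. The scheme of [4] is optimal at $\alpha=N-1$ when $N\le M\le 2N-1$ [5].

Less is known when a cache serves several requests. Ji et al. [6] and Sengupta and Tandon [7] determined the worst rate within constant factors. For very small caches, however, sending every requested file already meets such a guarantee, so it says little about what the caches save. Parrinello, Ünsal and Elia [8] solved the shared cache problem for uncoded prefetching and distinct requests. Wei and Ulukus [9] and Karat et al. [10] treat repeated requests by running the scheme of [11] in rounds. Together, [9] and [12] settle the standard uncoded prefetching at $C=N/M$ for two requests per cache and $M\le4$.

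The closest work is that of Xu, Gong and Wang [13]. They use the prefetching of [4] with arbitrary request sets, and their Theorem 1 gives an achievable rate for each demand. We improve it as follows.

1. For the same prefetching and every demand, we achieve at least their gain and at least $1/6$ of the optimal gain (Theorem 1). Their scheme has no constant-factor guarantee.
2. For the same prefetching, $K$ requested files and at most $L$ requests per group, we give a closed-form rate. If $M\ge K/\gcd(K,L)$, it is within $C/6$ of the optimal worst rate, and equals it in several regimes (Theorem 2).
3. With at most $L$ requests per group and $M\ge N/\gcd(N,L)$, we find the optimal worst rate over all prefetching schemes for $C\le L/M$ (Theorem 3).

Several tools are borrowed. Describing a broadcast by its kernel and combining small codes through a linear program are familiar from index coding [14], [15]. Our zero-sum blocks extend a delivery step of [4]. The basic converse inequality is the successive decoding argument of [11], [16], and Han-type averaging was applied to multiple requests in [7]. The ordering argument behind the factor 6 was suggested by min-sum set cover [17].

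Section II fixes the model, Section III presents the scheme, and Section IV analyzes it. Sections V and VI contain numerical values and open questions.

## II. Background

### A. System Description

The files $S_1,\dots,S_N$ are independent and uniform, of $F$ bits each. We write $S_J=(S_n)_{n\in J}$. Group $m\in\{1,\dots,M\}$ has a cache of $CF$ bits and requests a nonempty set $\mathcal D_m$ of $D_m$ files. Let
$$\mathcal N_{\rm R}=\bigcup_m\mathcal D_m,\qquad K=|\mathcal N_{\rm R}|.$$
The server broadcasts a message $X$ of $RF$ bits, from which each group must recover its files with the help of its cache. Our schemes have zero error. Our converses allow arbitrary encoders and decoders whose error probability vanishes as $F\to\infty$.

### B. Coded Prefetching Scheme

Fix $\alpha\in\{1,\dots,N\}$ and put $a=\binom{N-1}{\alpha-1}$. Following [4], file $S_n$ is split into $Ma$ equal fragments $S^{(m)}_{n,A}$, one for each cache $m$ and each $\alpha$-set $A\ni n$ of files. For every $\alpha$-set $A$, cache $m$ stores the packet
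$$P^{(m)}_A=\bigoplus_{n\in A}S^{(m)}_{n,A}.$$
Thus $C=\binom N\alpha/(Ma)=N/(M\alpha)$. This prefetching is assumed unless stated otherwise. As in [13], we take $K\ge\alpha$.

The *gain* $\Gamma$ of a delivery scheme is the number of fragments it saves:
$$R=K-\frac{\Gamma}{Ma}. \tag{1}$$
Let $\Gamma_{\rm opt}$ be the supremum of the achievable gains for the given demand. Let $\mathcal A$ be the family of $\alpha$-subsets of $\mathcal N_{\rm R}$, and set
$$c=\binom K\alpha,\qquad f(j)=c-\binom{K-j}{\alpha}.$$
Then $f(j)$ counts the members of $\mathcal A$ that meet a given set of $j$ requested files. The function $f$ is nondecreasing and concave, with $f(0)=0$. Also $c/(Ma)\le C$.

In this notation, [13, Theorem 1] gives the gain
$$
\begin{aligned}
\Gamma_{\rm XGW}={}&\sum_{n\in\mathcal N_{\rm R}}\min_{m:\,n\in\mathcal D_m}\binom{K-D_m}{\alpha-1}
+\sum_m\sum_{i\ge2}\left[\binom{D_m}{i}-\binom{D_m-\sigma_m}{i}\right]\binom{K-D_m}{\alpha-i}\\
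&+\min_m\sum_{i\ge2}\binom{D_m-\sigma_m}{i}\binom{K-D_m}{\alpha-i}+\delta+\Delta .
\end{aligned}\tag{2}
$$
Here $\sigma_m$ counts the files requested only by group $m$. The terms $\delta$ and $\Delta$ are the savings of the Type-IV stage and the last stage of [13], which we recall in Section IV-B.

## III. Proposed Delivery Scheme

The server leaves some information about the files undetermined by the broadcast. Each group uses its cache to resolve the part that affects its own files. We begin with an example.

**Example 1.** Let $N=M=4$ and $\alpha=2$, with requests $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$. Group 1 designates the following data:

- its fragments of $S_1$ in packets $\{1,3\}$ and $\{1,4\}$, and in the first half of packet $\{1,2\}$;
- its fragments of $S_2$ in packets $\{2,3\}$ and $\{2,4\}$, and in the second half of packet $\{1,2\}$;
- one extra fragment, in packet $\{3,4\}$.

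The other groups do the same cyclically. The server sends all undesignated data uncoded, so each group can decode what it designated. For each file, the server XORs the $5/2$ fragments designated by one requester with those designated by the other. It also sends three XORs that link the four extra fragments. Every group recovers its files, and the gain is $4\cdot\frac52+1=11$. Formula (2) gives $10$.

### A. Blocks and Plans

Let $\mathbb F$ be a field of characteristic 2 with at least $N$ elements. A *block* is a pair $b=(T,k)$ with $T\subseteq\mathcal N_{\rm R}$ and $1\le k\le|T|$. It carries a fixed $k$-dimensional MDS code in $\mathbb F^T$. We use the repetition code when $k=1$, and the zero-sum code when $k=|T|-1$.

Suppose $T\cap\mathcal D_m\ne\emptyset$. A *plan* of group $m$ for $b$ is a list $\omega=(A_1,\dots,A_\nu)$ of at most $k$ members of $\mathcal A$, possibly with repeats, for which there are linear forms $\ell_1,\dots,\ell_\nu$ such that:

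- $\ell_i$ involves only coordinates in $A_i\cap T$;
- every codeword on which all the $\ell_i$ vanish is zero on $T\cap\mathcal D_m$.

For example, any single $A$ that meets $T$ is a plan for $(T,1)$.

### B. Allocation of the Cached Packets

Let $\omega(A)$ be the multiplicity of $A$ in $\omega$. Define $\Gamma_{\rm LP}$ as the value of the following linear program in nonnegative variables:
$$
\begin{aligned}
\text{maximize }\ &\sum_{b=(T,k)}k\,p_b\\
\text{subject to }\ &\sum_\omega v_{m,b,\omega}=p_b &&\text{for all } m \text{ and } b=(T,k)\text{ with }T\cap\mathcal D_m\neq\emptyset,\\
&\sum_{b,\omega}\omega(A)\,v_{m,b,\omega}\le1&&\text{for all } m\text{ and }A\in\mathcal A .
\end{aligned}\tag{3}
$$
We call $p_b$ the *weight* of $b$, and the left side of the last constraint the *load* on packet $A$ of cache $m$. Every block meets some request set and every plan is nonempty. Hence the program is bounded and has a rational optimum.

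### C. Transmission

*Step 1.* Let $\kappa$ be a common denominator of an optimal solution. Cut each fragment, and hence each packet, into $\kappa$ slots of one symbol of $\mathbb F$. Longer files are handled by repeating the scheme. Take $\kappa p_b$ copies of block $b$, and let group $m$ use plan $\omega$ for $\kappa v_{m,b,\omega}$ of them. By the load constraints, each form $\ell_i$ in each of these plans can be given its own slot of $P^{(m)}_{A_i}$.

*Step 2.* Define a linear map $\varphi$ that sends a choice of one codeword per copy to a value of the requested files. Suppose a slot of $P_A^{(m)}$ was given to the form $\sum_{n\in A\cap T}\beta_nx_n$ of a copy with codeword $x$. Then put $\beta_nx_n$ in that slot of $S^{(m)}_{n,A}$, for each $n\in A\cap T$. All other symbols are zero.

*Step 3.* Broadcast the coset of $S_{\mathcal N_{\rm R}}$ modulo the image of $\varphi$, that is, its syndrome.

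If only repetition blocks are used, $\varphi$ can be taken binary, and the broadcast consists of XORs.

## IV. Analyses

### A. Correctness

Suppose that an element of the image of $\varphi$ makes all packets $P^{(m)}_A$, $A\in\mathcal A$, of one cache $m$ zero. Then every form in the plans of group $m$ vanishes, so every chosen codeword is zero on its coordinates in $\mathcal D_m$. Each symbol that $\varphi$ places in file $n$ is a multiple of coordinate $n$ of a chosen codeword. Hence the files in $\mathcal D_m$ are zero.

By linearity, two libraries that give the same broadcast and the same content of cache $m$ agree on $\mathcal D_m$. So group $m$ can decode.

Applying the argument to all $m$ shows that $\varphi$ is injective, because the sets $\mathcal D_m$ cover $\mathcal N_{\rm R}$. The broadcast therefore has $\kappa(KMa-\Gamma_{\rm LP})$ symbols, and its gain is $\Gamma_{\rm LP}$.

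### B. Delivery Rate $R$

#### 1) Comparison with (2)

Every saving in (2) corresponds to a block.

- The first term gives block $(\{n\},1)$ the weight $\min_{m:\,n\in\mathcal D_m}\binom{K-D_m}{\alpha-1}$. Each requester of $n$ uses packets with $A\cap\mathcal D_m=\{n\}$.
- The second term counts the packets with $|A\cap\mathcal D_m|\ge2$ that contain a file $n$ requested only by group $m$. Each adds weight 1 to $(\{n\},1)$.
- Each unit of the third term, and each unit of $\Delta$, takes one unused packet from every cache. It adds weight 1 to $(\mathcal N_{\rm R},1)$.
- The first Type-IV step saves $\alpha$ fragments for each selected $(\alpha+1)$-set $V$ that meets every request set at most once. This is the zero-sum block $(V,\alpha)$, with the one-packet plans $(V\setminus\mathcal D_m)$.
- The second Type-IV step saves one fragment at a time. It picks a set of caches and, from an unused packet in each, a fragment of a file that this cache does not request. No group outside the set may request any of the picked files. This is the block $(T,1)$, where $T$ is the set of picked files.

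The scheme of [13] uses each packet in at most one of these roles. The weights above are therefore feasible in (3), and $\Gamma_{\rm LP}\ge\Gamma_{\rm XGW}$.

#### 2) A converse inequality

Let $Y$ consist of all cached packets that involve an unrequested file. Each contains an unrequested fragment that occurs in no other packet, so $Y$ is independent of $S_{\mathcal N_{\rm R}}$.

Consider any sequence of delivery schemes with gain $\Gamma$. Let $\tilde H$ denote entropy conditioned on $(X,Y)$ and measured in fragments. We take limits along a subsequence on which all such joint entropies of fragments and packets converge. Since $H(S_{\mathcal N_{\rm R}}\mid X,Y)\ge(K-R)F$,
$$\Gamma\le\tilde H(S_{\mathcal N_{\rm R}}). \tag{4}$$
Let $Q\subseteq\mathcal N_{\rm R}$. Once $Y$ and $S_{\mathcal N_{\rm R}\setminus Q}$ are known, at most $f(|Q|)$ packets of cache $m$ are unknown. Fano's inequality gives
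$$\tilde H(S_{\mathcal D_m\cap Q}\mid S_{\mathcal N_{\rm R}\setminus Q})\le f(|Q|). \tag{5}$$

#### 3) The factor 6

Restrict (3) to repetition blocks with $|T|\le3$, and let $\Gamma_3\le\Gamma_{\rm LP}$ be the resulting value. We turn an optimal dual solution into an ordering of the files and apply (5) along that ordering.

By linear programming duality, there are prices $\pi_m(A)\ge0$ with total $\Gamma_3$ such that
$$\sum_{m:\,T\cap\mathcal D_m\ne\emptyset}\ \min_{A:\,A\cap T\neq\emptyset}\pi_m(A)\ge1\qquad(1\le|T|\le3).$$
For $\tau\ge0$, let
$$I_m(\tau)=\{n\in\mathcal N_{\rm R}:\pi_m(A)>\tau\text{ for all }A\in\mathcal A\text{ containing }n\}.$$
For nonempty $I$, let $\lambda_{m,I}$ be the length of the set $\{\tau\ge 0:I_m(\tau)=I\}$. The minimum above exceeds $\tau$ exactly when $T\subseteq I_m(\tau)$. Also, at least $f(|I_m(\tau)|)$ prices of cache $m$ exceed $\tau$. Integrating over $\tau$ gives
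$$\sum_{m,I}\lambda_{m,I}f(|I|)\le\Gamma_3,\qquad
\sum_{m,I:\ T\subseteq I,\ T\cap\mathcal D_m\ne\emptyset}\lambda_{m,I}\ge1\quad(1\le|T|\le3). \tag{6}$$

Put $w_s(j)=\min\{1,s^2/j^2\}$. Given $Q\subseteq\mathcal N_{\rm R}$ of size $j\ge1$, let $T$ be the set formed by three independent uniform draws from $Q$. A union bound over the draw that lands in $\mathcal D_m$ shows that
$$\Pr[T\subseteq I,\ T\cap\mathcal D_m\ne\emptyset]\le3\,\frac{|\mathcal D_m\cap Q|}{j}\,w_{|I|}(j).$$
Averaging the second inequality of (6) over $T$, we find some $n\in Q$ with
$$3\sum_{m,I:\ n\in\mathcal D_m}\lambda_{m,I}\,w_{|I|}(j)\ge1. \tag{7}$$

Start with $Q_K=\mathcal N_{\rm R}$. For $j=K,\dots,1$, choose $n_j\in Q_j$ satisfying (7), and set $Q_{j-1}=Q_j\setminus\{n_j\}$. Let
$$d_j=\tilde H(S_{n_j}\mid S_{\mathcal N_{\rm R}\setminus Q_j}).$$
The chain rule and (4) give $\Gamma\le\sum_jd_j$. Since conditioning reduces entropy, the chain rule and (5) also give
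$$\sum_{i\le j:\ n_i\in\mathcal D_m}d_i\le f(j)\qquad\text{for all }m,j.$$
The weights $w_s(j)$ are nonnegative and nonincreasing in $j$. Summation by parts, followed by concavity of $f$, yields
$$\sum_{j:\,n_j\in\mathcal D_m}d_jw_s(j)\le\sum_{j=1}^K\bigl(f(j)-f(j-1)\bigr)w_s(j)
\le f(s)+\frac{f(s)}s\sum_{j>s}\frac{s^2}{j^2}\le2f(s).$$
Now multiply (7), for $n=n_j$, by $d_j$ and sum over $j$. Using (6),
$$\Gamma\le\sum_jd_j\le6\sum_{m,I}\lambda_{m,I}f(|I|)\le6\Gamma_3 .$$
We have proved the following.

**Theorem 1.** *Under the prefetching of Section II-B, for every demand with $K\ge\alpha$, the rate*
$$R=K-\frac{\Gamma_{\rm LP}}{M\binom{N-1}{\alpha-1}}$$
*is achievable, and*
$$\max\Bigl\{\Gamma_{\rm XGW},\ \tfrac16\Gamma_{\rm opt}\Bigr\}\le\Gamma_{\rm LP}\le\Gamma_{\rm opt}.$$
*A gain of at least $\Gamma_{\rm opt}/6$ is achievable with XORs alone.*

**Remark 1.** No constant-factor bound holds for $\Gamma_{\rm XGW}$. Let $\alpha=1$ and $N=L^2$ with $L\ge2$, and let each $L$-set be requested by exactly one group. The first three terms of (2) sum to $N$. The first Type-IV step is empty, since any two files have a common requester.

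In the second Type-IV step, the set $T$ of picked files has more than $L$ elements. Otherwise some group would request all of $T$, and it could neither take part nor stay out. Thus at least a fraction $1-(1-1/L)^L>1/2$ of the groups take part. Each unit of $\delta+\Delta$ therefore uses more than $M/2$ of the $M(N-L)$ packets that lie outside their own group's request. Hence $\Gamma_{\rm XGW}<3N$, whereas Theorem 2 below gives $\Gamma_{\rm LP}\ge N(L+1)/2$.

### C. Worst Delivery Rate $R^*$

Fix $L\le K\le ML$. Let $R^*(K,L)$ be the largest optimal rate among demands with $K$ requested files and all $D_m\le L$. Write
$$q=\frac KL,\qquad B(j)=\binom j\alpha,\qquad G(j)=\binom j{\alpha+1},\qquad u=B(K-L),\qquad E=G(K)-G(K-L).$$
We show that every such demand admits the gain
$$
\Gamma_L=qc-\theta u,\qquad
\theta=\begin{cases}\min\{q-1,\,1\},&K<2L+\alpha,\\[1mm]
\dfrac{G(K)-qG(L)}{E-G(L)},&K\ge2L+\alpha.\end{cases}\tag{8}
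$$

Enlarge each request set inside $\mathcal N_{\rm R}$ to size exactly $L$, and consider one such set $\mathcal D$. Call the $u$ packets in $\mathcal A$ that are disjoint from $\mathcal D$ *outer*. Share the unit capacity of every other packet $A$ equally among the files in $A\cap\mathcal D$. Each $n\in\mathcal D$ then has a budget of $(c-u)/L$ for forms that read the single coordinate $x_n$. The block weights below do not depend on $\mathcal D$, so it suffices to check the loads for this one set.

#### 1) The case $K<2L+\alpha$

Give every block $(\{n\},1)$ the weight $(c-u)/L$. This uses the budgets and gains $q(c-u)$. If $u=0$, we are done.

If $u>0$ and $K\le2L$, add $(\mathcal N_{\rm R},1)$ with weight $u$, served by the outer packets. The total gain is $qc-(q-1)u$.

If $u>0$ and $2L<K<2L+\alpha$, add $(\mathcal N_{\rm R},K-L)$ with weight $u/L$. Its dual code is a $[K,L]$ MDS code. Choose an $L$-set $J\subseteq\mathcal N_{\rm R}\setminus\mathcal D$, and take the $L$ dual codewords that form a systematic basis on $J$. Each has at most $K-2L+1\le\alpha$ nonzero coordinates outside $\mathcal D$. Its part outside $\mathcal D$ is thus a form supported on an outer packet.

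If these $L$ forms vanish on a codeword, so do the $L$ corresponding parts inside $\mathcal D$. Those parts are linearly independent, since $\mathcal D$ is an information set of the dual code. Hence the codeword is zero on $\mathcal D$, and we have a plan of $L$ outer packets.

The construction works for every $J$ and every labeling of the files. Averaging over the permutations of $\mathcal N_{\rm R}\setminus\mathcal D$ puts load exactly 1 on each outer packet. The total gain is $q(c-u)+(q-1)u=qc-u$.

#### 2) The case $K\ge2L+\alpha$

Exactly $E$ sets $T$ of size $\alpha+1$ meet $\mathcal D$, and $E-G(L)$ of them are not contained in $\mathcal D$. The latter include the $Lu$ sets that meet $\mathcal D$ once. Give every zero-sum block $(T,\alpha)$ with $|T|=\alpha+1$ the weight
$$p=\frac{u}{E-G(L)}\le\frac1L.$$
If $T$ meets $\mathcal D$, the plan reads all coordinates in $T\cap\mathcal D$ except one, chosen uniformly. If $T\not\subseteq\mathcal D$, it also reads $\sum_{n\in T\setminus\mathcal D}x_n$ from a uniformly chosen outer packet containing $T\setminus\mathcal D$. The zero-sum relation determines the omitted coordinate.

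By symmetry, each outer packet has load $p(E-G(L))/u=1$. The number of single-coordinate reads, summed over $T$, is $LB(K-1)-E$, and they are spread evenly over $\mathcal D$. Each file is left with the budget
$$p'=\frac{c-u}{L}-p\left(B(K-1)-\frac EL\right).$$
This is nonnegative, because $p\le1/L$, $B(K-1)\le c$ and $E\ge Lu$. Give each block $(\{n\},1)$ the weight $p'$. Since $KB(K-1)=(\alpha+1)G(K)$, the total gain is
$$Kp'+p\,\alpha G(K)=q(c-u)+p\bigl(qE-G(K)\bigr)=qc-p\bigl(G(K)-qG(L)\bigr)=\Gamma_L .$$
In particular,
$$\Gamma_L=\frac{K(K+L)}{2L}\qquad(\alpha=1,\ K\ge2L). \tag{9}$$

#### 3) Converse

Let $g=\gcd(K,L)$ and $M\ge K/g$. Place the $K$ files on a cycle, and consider only arcs that start at multiples of $g$. Let the groups request all $K/g$ arcs of length $L$, with repetitions if necessary.

For $j$ a multiple of $g$, let $h(j)$ be the average of $\tilde H(S_J)$ over the arcs $J$ of length $j$. Submodularity, applied to two arcs shifted by $g$, shows that $h$ is concave. Applying (5) to the complement of an arc and the request that follows that arc gives
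$$h(j+L)-h(j)\le c-B(j)\qquad(0\le j\le K-L). \tag{10}$$
Write $K=\eta L+r$ with $0\le r<L$. Then $h(L)\le c$, and concavity gives
$$h(L+r)-h(L)\le\frac rL\bigl(h(L+r)-h(r)\bigr)\le\frac rL\bigl(c-B(r)\bigr).$$
Add (10) for $j=r+iL$, $1\le i\le\eta-1$. By (4), this demand has
$$\Gamma_{\rm opt}\le qc-\Psi,\qquad \Psi=\frac rLB(r)+\sum_{i=1}^{\eta-1}B(r+iL). \tag{11}$$

We now compare $\Psi$ with $\theta u$.

- If $\eta=1$, then $\Psi=(q-1)u$. If $\eta\ge2$, then $\Psi\ge u$. So (11) meets (8) whenever $K<2L+\alpha$.
- If $L=1$ and $K\ge2+\alpha$, then $\Psi=G(K)=\theta u$.
- If $\alpha=1$ and $K>2L$, then $\theta u-\Psi=r(L-r)/(2L)\le L/8\le c/16$.
- If $\alpha\ge2$ and $K\ge2L+\alpha$, Appendix A shows that $\theta u-\Psi\le c/6$.

For $\alpha=1$ and $r=L/2$, Appendix B closes the gap with a stronger converse. Since $c/(Ma)\le C$, we obtain the following.

**Theorem 2.** *Under the prefetching of Section II-B, let $\max\{\alpha,L\}\le K\le ML$. Every demand with $K$ requested files and at most $L$ requests per group can be served at the rate*
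$$R_L=K-\frac{\Gamma_L}{M\binom{N-1}{\alpha-1}},$$
*where $\Gamma_L$ is given by (8). If $M\ge K/\gcd(K,L)$, then*
$$R_L-\frac C6\le R^*(K,L)\le R_L,$$
*and $R^*(K,L)=R_L$ in each of these cases:*

1. *$K<2L+\alpha$;*
2. *$L=1$;*
3. *$\alpha=1$ and $L\mid K$;*
4. *$\alpha=1$, $L\mid 2K$ and $M\ge\binom KL$.*

In case 2 the rate is that of [4]. Case 4 covers every $K$ for two requests per group at $\alpha=1$, provided $M\ge\binom K2$.

**Remark 2.** For $K=N$ and $2\le L<N$, the worst-case gain stated in [13, Corollary 3] is $c+(N-L)\binom{N-L}{\alpha-1}$. We always have $\theta\le q-1$. In the second case of (8), this is the inequality $(q-1)G(K-L)\le(q-2)G(K)+G(L)$, which holds by convexity of $G$. Therefore
$$\Gamma_L\ge c+(q-1)(c-u)\ge c+(N-L)\binom{N-L}{\alpha-1}.$$
The second inequality is strict for $\alpha\ge2$, and the first is strict for $\alpha=1$ and $N>2L$. For fixed $\alpha$ and $L$, the ratio of the two gains grows linearly in $N$.

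**Remark 3.** Another baseline splits each cache among $L$ virtual single-request users and applies [4, Theorem 1]. Its gain is $qc-G(K)/L$. For $L\ge2$ and $K\ge2L+\alpha$, the gain $\Gamma_L$ is strictly larger, because $\theta\le G(K)/E$ and $E>Lu$ (Appendix A).

### D. Special Cases: Optimality Beyond the Fixed Prefetching

#### 1) Uncoded prefetching

Let $\alpha=1$, $L\mid N$ and $M>N/L$. For $K\ge L$, (8) gives $\Gamma_L\ge K(K+L)/(2L)$. The resulting rate bound $K-K(K+L)/(2LM)$ is increasing for $K\le N$. For $K<L$, applying (8) with $L$ replaced by $K$ gives the rate $K-K/M\le L-L/M$. So the bound at $K=N$ holds for every demand.

For the converse we use [11]. With $N'\le M$ files, single requests and uncoded caches of size $N'/M$, the optimal worst rate is $N'-N'(N'+1)/(2M)$. Apply this to $N'=N/L$ bundles of $L$ files, and multiply by $L$.

**Corollary 1.** *Let $L\mid N$, $M>N/L$ and $C=N/M$. With at most $L$ requests per group, the optimal worst rate over all uncoded prefetching schemes is*
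$$N-\frac{N(N+L)}{2LM}.$$

#### 2) Arbitrary prefetching

Consider a demand with $K=N$. Let $\rho$ be its fractional covering number, the least $\sum_m\mu_m$ over $\mu\ge0$ with $\sum_{m:\,n\in\mathcal D_m}\mu_m\ge1$ for all $n$. For such weights, Shearer's inequality [18] gives
$$H(S_1,\dots,S_N\mid X)\le\sum_m\mu_mH(S_{\mathcal D_m}\mid X).$$
The left side is at least $(N-R)F$. Each entropy on the right is at most $CF+o(F)$. Hence, for any prefetching,
$$R\ge N-\rho C. \tag{12}$$
At $\alpha=N$ each cache holds one packet, and (3) restricted to blocks $(\{n\},1)$ is the dual of the covering program. It attains (12) at $C=1/M$.

When each group has at most $L$ requests, a different prefetching reaches $C=L/M$. It replaces the single parity of [2] by $L$ parities. Assume $L\le N\le ML$, and split each file into $M$ subfiles $S_n^{(m)}$. Fix an $L\times N$ Vandermonde matrix over $\mathbb F$ with distinct nodes. Cache $m$ stores its product with $(S_1^{(m)},\dots,S_N^{(m)})^{\mathsf T}$.

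Enlarge every request set to size exactly $L$, and suppose that $e$ files remain unrequested. If $e\ge L$, sending the requested files costs at most $N-L\le N-N/M$.

Suppose $e<L$. There are $ML-(N-e)\ge e$ pairs $(m,n)$ in which $n\in\mathcal D_m$ and $m$ is not the first requester of $n$. Choose $e$ of them. For each, mark $n$ at group $m$ and at the first requester of $n$. No group gets more than $e$ marks. Add marks until each group has marked exactly $e$ of its files.

Each chosen pair duplicates another mark, so at most $eM-e$ distinct files are marked. The set $U$ of requested files marked by no group therefore satisfies
$$|U|\ge N-eM,\qquad|U\cap\mathcal D_m|\le L-e .$$
The server sends every requested subfile except the $S_n^{(m)}$ with $n\in U\cap\mathcal D_m$. For each $n\in U$, it also sends the XORs of consecutive withheld subfiles of $S_n$.

Group $m$ lacks at most $(L-e)+e=L$ of the subfiles $S_1^{(m)},\dots,S_N^{(m)}$, and solves for them from its cache. The XORs then complete its files. The rate is $N-e-|U|/M\le N-N/M$.

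If $M\ge N/\gcd(N,L)$, the cyclic demand of Section IV-C has $\rho=N/L$, so (12) matches this rate. Memory sharing with the point $(C,R)=(0,N)$ completes the proof of the following.

**Theorem 3.** *Allow arbitrary prefetching and delivery.*

1. *For $0\le C\le1/M$ and every demand in which all $N$ files are requested, the optimal rate is $N-\rho C$. One prefetching attains it for all such demands.*
2. *Let $L\le N$, $M\ge N/\gcd(N,L)$ and $0\le C\le L/M$. The optimal worst rate over all demands with at most $L$ requests per group is $N-\frac NLC$.*

For $L=1$, part 2 is the result of [2]. Applying [2] to virtual users reaches the same line only for $C\le1/M$.

## V. Numerical Results

Table I evaluates the worst-case gains for $N=K=M=12$. Gains are in fragments, and (1) converts them to rates.

**Table I.** Worst-case gains (larger is better).

| $\alpha$ | $L$ | [13, Cor. 3] | Virtual users (Remark 3) | $\Gamma_L$ in (8) | Upper bound (11) |
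|---|---|---|---|---|---|
| 1 | 2 | 22 | 39 | 42 | 42 |
| 1 | 3 | 21 | 26 | 30 | 30 |
| 2 | 2 | 166 | 286 | 297 | 301 |
| 2 | 3 | 147 | 190.7 | 206.4 | 210 |
| 2 | 8 | 82 | 71.5 | 96 | 96 |
| 3 | 3 | 544 | 715 | 767.3 | 775 |
| 3 | 5 | 367 | 429 | 493 | 493 |

Four rows meet the upper bound, and the other three are within 2% of it.

## VI. Conclusions

For the prefetching of [4], packing MDS blocks into the cached packets matches or improves the delivery of [13] on every demand, and attains at least one sixth of the optimal gain. With at most $L$ requests per group and enough groups, it gives the optimal worst rate to within $C/6$, and exactly in the cases listed in Theorem 2. We do not know the best constant in Theorem 1. The exact worst rate outside those cases also remains open.

## Appendix A: The Gap Between (8) and (11)

Let $K\ge2L+\alpha$, so that $\eta\ge2$. Put
$$x=K-L,\qquad y=x-\alpha+1,\qquad t=(L-1)\alpha/2 .$$
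The number $E$ is the sum of the $L$ largest of the $K$ terms in $G(K)=\sum_{j<K}B(j)$. Thus $qE\ge G(K)$, which gives $\theta\le G(K)/E$ and
$$\theta u\le u+\frac{uG(x)}{E}. \tag{13}$$
Convexity of $B$ gives $B(x+l)\ge u(1+l\alpha/y)$ for $l\ge0$. Consequently
$$E\ge Lu\,\frac{y+t}{y},\qquad c\ge u\,\frac{y+2t+\alpha}{y},\qquad G(x)=u\,\frac{y-1}{\alpha+1}. \tag{14}$$

From now on let $\alpha\ge2$. We claim that
$$G(L+r)\le rB(r)+\tfrac{L-1}2B(L+r). \tag{15}$$
We have $G(L+r)=B(L+r)\frac{L+r-\alpha}{\alpha+1}$. For $\alpha\ge3$ the fraction is at most $(L-1)/2$, which proves (15).

For $\alpha=2$, (15) reads
$$\tfrac1{12}(L+r)(L+r-1)(2r-L-1)\le\tfrac12r^2(r-1).$$
This is clear if $2r\le L+1$. Otherwise $r\ge3$. The AM–GM inequality for $L+r$, $L+r-1$ and $4r-2L-2$ then bounds the left side by $(2r-1)^3/24\le r^3/3\le r^2(r-1)/2$.

Convexity of $B$ also gives
$$G(j+L)-G(j)=\sum_{l=0}^{L-1}B(j+l)\le\tfrac{L+1}2B(j)+\tfrac{L-1}2B(j+L).$$
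Add this for $j=r+iL$, $1\le i\le\eta-2$, to (15). The result is
$$G(x)\le L(\Psi-u)+\tfrac{L-1}2u.$$
Combining it with (13) and (14),
$$
\begin{aligned}
\theta u-\Psi&\le G(x)\left(\frac uE-\frac1L\right)+\frac{L-1}{2L}\,u
\le\frac{L-1}{2L}\,u\left(1-\frac{\alpha(y-1)}{(\alpha+1)(y+t)}\right)\\
&\le\frac c2\cdot\frac{y\,\bigl(y+\alpha+(\alpha+1)t\bigr)}{(\alpha+1)(y+t)(y+2t+\alpha)} .
\end{aligned}
$$
The last denominator is at least $(\alpha+1)y(y+\alpha+3t)$. Since $\alpha\ge2$, this is at least $3y(y+\alpha+(\alpha+1)t)$. Hence $\theta u-\Psi\le c/6$. ∎

## Appendix B: Converse for Case 4 of Theorem 2

By cases 1 and 3, we may assume that $\alpha=1$, $L=2r$, and $K\ge5r$ is an odd multiple of $r$. Let every $L$-subset of $\mathcal N_{\rm R}$ be requested.

Partition the files uniformly at random into a set $J_0$ of size $K-5r$ and sets $J_1,\dots,J_5$ of size $r$. Applying (5) to successive $L$-subsets of $J_0$ gives
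$$\tilde H(S_{J_0})\le K+(K-L)+\dots+7r=\frac{K(K+L)}{2L}-\frac{35r}4, \tag{16}$$
where the sum is empty if $K=5r$.

Below, $H$ and $I$ are computed from $\tilde H$ with further conditioning on $S_{J_0}$. Write $W_i=S_{J_i}$, and let $h_i$ be the average of $H(W_1,\dots,W_i)$ over the partition. By (5),
$$h_2\le5r,\qquad h_3-h_1\le4r,\qquad h_5-h_3\le2r. \tag{17}$$

Take a group that requests $J_1\cup J_2$, and let $Z$ be its $r$ cached fragments of the files in $J_3$. Since $Z$ is a function of $W_3$,
$$
\begin{aligned}
I(W_1;W_3)&=I(W_1;Z)+I(W_1;W_3\mid Z)\\
&\le I(Z;W_4)+I(W_1;W_3\mid W_4)+I(W_1,W_2;W_3\mid Z).
\end{aligned}\tag{18}
$$
This group decodes $(W_1,W_2)$ from its $5r$ cached fragments of $W_1,\dots,W_5$. Therefore $H(W_1,W_2\mid Z)\le4r$ and $H(W_1,W_2\mid W_4)\le3r+H(Z\mid W_4)$. With $H(Z)\le r$, these give
$$I(W_1,W_2;W_3\mid Z)\le4r-H(W_1,W_2\mid W_3),\qquad I(Z;W_4)\le4r-H(W_1,W_2\mid W_4).$$
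Substitute into (18) and average over the partition:
$$3h_1-3h_2+h_3\le8r-2(h_3-h_1).$$
By (17), $h_1+3h_3\le8r+3h_2\le23r$. Adding $h_3-h_1\le4r$ gives $h_3\le27r/4$, and so $h_5\le35r/4$. Together with (4) and (16), this yields $\Gamma_{\rm opt}\le K(K+L)/(2L)$, which matches (9). ∎
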